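\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\begin{document}

\title{The Complexity of Minimizing Deviations in Sequential Apportionment and Just-in-Time Sequencing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Awarding seats one at a time so that every party stays close to its quota is the just-in-time sequencing problem. We determine how hard it is to find the least maximum deviation, when votes are written in binary and the number of parties is part of the input. For each fixed rational $B\in(2/3,1)$, deciding whether some sequence keeps every deviation at most $B$ is coNP-complete. This answers a question of Brauner and Crama. Unless $\mathrm P=\mathrm{NP}$, the least maximum deviation cannot be approximated in polynomial time within any constant factor below $3/2$. In the same model, we show that computing the least total squared or absolute deviation is \#P-hard. Finally, for each fixed rational cutpoint strictly between $0$ and $1$, including that of Sainte-Lagu\"e, deciding whether the stationary divisor method stays within quota at every house size is coNP-complete.
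\end{abstract}

\section{Introduction}

When cabinet posts or parliamentary seats are handed out in succession, each initial segment of the order is itself an apportionment. One would like all of these apportionments to be nearly proportional. Manufacturers face the same problem in Just-in-Time (JIT) sequencing, where products take the place of parties and demands take the place of votes. Two objectives are standard. Miltenburg \cite{M} proposed minimizing the total deviation from proportionality, which Kubiak and Sethi \cite{KS} reduced to an assignment problem. Steiner and Yeomans \cite{SY} minimized the maximum deviation by bipartite matching.

In place of an optimal sequence, one can use a stationary divisor method \cite{BR,K}. Jones, Ohlinger, and Wilson \cite{JOW} recently described and counted the sequences that these methods produce from given votes. Their analysis rests on periodicity: after as many seats as there are votes, the sequence starts again. Thus one period contains the answer to any question about all house sizes, and the JIT algorithms above also work through one period. However, the length of a period can be exponential in the number of digits of the votes. We ask whether it is possible to tell how proportional a sequence can be, or how proportional a divisor sequence is, without running through the period.

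For optimal sequences, this question goes back to Kubiak \cite{K93}. Brauner and Crama \cite{BC} showed that the decision version of the maximum deviation problem is in coNP and is solvable in polynomial time for a fixed number of parties. They left open whether the general problem is polynomial or coNP-complete. To our knowledge, no hardness result was known for either objective; see \cite{BCGK,K} for discussion.

We show that both problems are hard when the votes are written in binary and the number of parties is unrestricted. Every vote vector has a sequence with maximum deviation less than $1$ \cite{SY,T}. Theorem \ref{max} shows that, for any fixed $\varepsilon>0$, it is NP-hard to distinguish vote vectors that force a deviation of $1-\varepsilon$ from those that allow $2/3+\varepsilon$. In particular, the problem of Brauner and Crama is coNP-complete. Theorem \ref{total} shows that the least total deviation, squared or absolute, is \#P-hard to compute. Theorem \ref{divisor} shows that fixing the method does not remove the difficulty: for each rational cutpoint in $(0,1)$, deciding whether the stationary divisor sequence stays within quota is coNP-complete. This complements work such as \cite{WC} on how likely quota violations are.

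The closest earlier hardness results concern periodic real-time tasks. Leung and Merrill \cite{LM} used simultaneous congruences, and Eisenbrand and Rothvo\ss\ \cite{ER} used simultaneous Diophantine approximation, whose complexity was studied by Lagarias \cite{L} and by R\"ossner and Seifert \cite{RS}. We borrow from these papers the idea of encoding a solution as one moment in a long period. The scheduling reductions, however, may choose the deadlines of the tasks and may leave the processor idle. In apportionment, every seat must be awarded, and the votes together with one bound determine every release time and deadline. Our main device for the maximum deviation overcomes this restriction by adding parties that let one seat per round imitate many seats per round. For the total deviation, we use parties of nearly equal size, for which a lower-order term of the optimum counts the linear extensions of a partial order.

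Section \ref{prelims} gives the definitions and the Diophantine problem from which we reduce. Sections \ref{sec-max} and \ref{sec-total} treat the two objectives, and Section \ref{sec-div} treats stationary divisor methods. Section \ref{conclusion} lists what remains open. Two encoding arguments are deferred to an appendix.

\section{Sequential Apportionment}\label{prelims}

Let $\mathbf p=(p_1,\dots,p_n)$ be a vector of positive integer votes, let $P=\sum_i p_i$, and let $r_i=p_i/P$. Throughout, the input to a computational problem is the list $\mathbf p$ in binary. We write $\{y\}$ for the fractional part of $y$, $\|y\|$ for its distance to the nearest integer, and $y_+=\max\{y,0\}$.

\begin{definition}
An apportionment sequence awards each of the seats $1,2,\dots$ to a party. If party $i$ holds $x_i(h)$ of the first $h$ seats, its \emph{deviation} is $x_i(h)-hr_i$. The sequence \emph{stays within quota} if every deviation has absolute value less than $1$. Minimizing over all sequences, we define
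\[
B^*(\mathbf p)=\min\ \sup_{h,i}|x_i(h)-hr_i|,\qquad
T_d(\mathbf p)=\min\ \sum_{h=1}^{P}\sum_{i=1}^n|x_i(h)-hr_i|^d\quad(d=1,2).
\]
\end{definition}

The JIT literature also requires $x_i(P)=p_i$. This is automatic for sequences within quota, and our results hold with or without it.

The \emph{stationary divisor method} with cutpoint $c$ gives each seat to a party that maximizes $p_i/(x_i+c)$, where $x_i$ is the number of seats it already holds. As in \cite{JOW}, ties go to the larger party, and then to the smaller index.

\begin{example}\label{ex1}
Let $\mathbf p=(2,1,1,1,1)$. Whichever party receives the first seat has deviation at least $2/3$. The Sainte-Lagu\"e method ($c=1/2$) repeats the pattern $1,2,3,4,5,1$, whose deviations never exceed $2/3$ in absolute value. Hence $B^*(\mathbf p)=2/3$. D'Hondt's method ($c=1$) begins with $1,1$, and so violates quota at $h=2$.
\end{example}

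It will be useful to award several seats at once.

\begin{definition}
A \emph{rate vector of capacity $C$} is a list $\rho$ of positive rationals whose sum is the integer $C$. A \emph{schedule} awards $C$ seats in each round $t=1,2,\dots$. If party $i$ holds $x_i(t)$ seats after $t$ rounds, its deviation is $x_i(t)-t\rho_i$. We let $B^*(\rho)$ be the least maximum absolute deviation of a schedule.
\end{definition}

Apportionment sequences are the case $C=1$. Given a bound $B$, put
\[
L_i(t)=\lceil t\rho_i-B\rceil\quad\text{and}\quad U_i(t)=\lfloor t\rho_i+B\rfloor .
\]
The \emph{window} of the $j$th seat of party $i$ is the set of rounds $t$ with $L_i(t-1)<j\le U_i(t)$, or equivalently
\begin{equation}\label{window}
j-t\rho_i\le B\quad\text{and}\quad (t-1)\rho_i-(j-1)\le B .
\end{equation}
A schedule with maximum deviation at most $B$ awards every seat in its window. Conversely, suppose every seat is awarded in its window, in any order. By round $t$, party $i$ has then received all seats $j\le L_i(t)$ and no seat $j>U_i(t)$, so the maximum deviation is at most $B$. The following criterion is due to Brauner and Crama \cite{BC} when $C=1$.

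\begin{lemma}\label{hall}
Let $\rho$ have capacity $C$ and common denominator $D$, and let $0\le B<1$. Then $B^*(\rho)\le B$ if and only if
\begin{equation}\label{hall-eq}
\sum_i\bigl(L_i(t)-U_i(s)\bigr)_+\le C(t-s)\qquad\text{for all integers }0\le s\le t\le D .
\end{equation}
\end{lemma}

\begin{proof}
The condition is necessary because the $i$th term is a lower bound for $x_i(t)-x_i(s)$. For sufficiency, consider the $CD$ seats $(i,j)$ with $1\le j\le D\rho_i$. Their windows are intervals in $\{1,\dots,D\}$, and they are nonempty by the case $s=t$. The window of $(i,j)$ lies in $\{s+1,\dots,t\}$ exactly when $U_i(s)<j\le L_i(t)$. Applying \eqref{hall-eq} to each maximal interval in a union of windows verifies Hall's condition. So the seats can be assigned to their windows, $C$ to a round. Repeat this assignment with period $D$.
\end{proof}

We call the $i$th term of \eqref{hall-eq} the \emph{demand} of party $i$. A pair $(s,t)$ that violates \eqref{hall-eq} is a short certificate that $B^*(\mathbf p)>B$, so deciding whether $B^*(\mathbf p)\le B$ is in coNP.

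\subsection{Encoding a Formula in One Period}

Two of our reductions begin with the next proposition. It is a form of the hardness of simultaneous approximation \cite{L,RS}, and we derive it in the Appendix from a theorem of Dinur \cite{D}.

\begin{proposition}\label{dioph}
Fix a rational $\delta\in(0,1/4]$. From a Boolean formula one can compute in polynomial time a positive integer $D$, a list $\mathcal T$ of multiples of $1/D$ in $(0,1)$, and a sublist $\mathcal A$, with the following properties.
\begin{enumerate}
\item If the formula is satisfiable, there is an integer $\tau>0$ with $\|\tau\alpha\|\le\delta$ for all $\alpha\in\mathcal T$. Moreover, $\{\tau\alpha\}\in[\delta/16,\delta]$ for one member of $\mathcal A$, and $\{\tau\alpha\}=0$ for the others.
\item If the formula is unsatisfiable, then for every integer $\tau$ not divisible by $D$, some $\alpha\in\mathcal T$ has $\|\tau\alpha\|\ge1/3$.
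\end{enumerate}
\end{proposition}

We also use the elementary fact that
\begin{equation}\label{doubling}
\text{if }\|2^ey\|<1/3\text{ for }e=0,\dots,E,\text{ then }\|y\|=2^{-E}\|2^Ey\|.
\end{equation}
Indeed, if $\|y\|$ and $\|2y\|$ are both less than $1/3$, then $\|y\|<1/6$, and so $\|2y\|=2\|y\|$.

\section{Minimizing the Maximum Deviation}\label{sec-max}

We first prove hardness when the capacity may be large, and then reduce the capacity to one.

\subsection{Many Seats per Round}

Two parties with rates $\alpha$ and $1-\alpha$ use one seat per round on average. When their quotas are far from integers, they can lend or borrow a seat. When their quotas are close to integers, they cannot.

\begin{lemma}\label{pair}
Let $B=2/3$, $0<\alpha<1$, and $s<t$. The combined demand of two parties with rates $\alpha$ and $1-\alpha$ is at most $t-s$. It is at most $t-s-1$ if $\|s\alpha\|\ge1/3$ or $\|t\alpha\|\ge1/3$.
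\end{lemma}

\begin{proof}
Call the parties $1$ and $2$. Let $\phi(t)=1$ if $\|t\alpha\|\ge1/3$, and let $\phi(t)=0$ otherwise. Then $U_i(t)-L_i(t)=\phi(t)$ for both parties, and $L_2(t)=t-U_1(t)$. Hence
\[
\bigl(L_1(t)-U_1(s)\bigr)+\bigl(L_2(t)-U_2(s)\bigr)=t-s-\phi(s)-\phi(t).
\]
This proves the lemma if both terms on the left are nonnegative. Since $L_i$ and $U_i$ are nondecreasing, each term is at least $-\min\{\phi(s),\phi(t)\}$. So if one term is negative, it equals $-1$, we have $\phi(s)=\phi(t)=1$, and the other term equals $t-s-1$.
\end{proof}

\begin{proposition}\label{many}
Fix a rational $\delta\in(0,1/4]$. From a Boolean formula one can compute in polynomial time a rate vector $\rho$, with entries at most $1$ and capacity a power of $2$, such that $B^*(\rho)\ge1-\delta$ if the formula is satisfiable and $B^*(\rho)\le2/3$ otherwise.
\end{proposition}

\begin{proof}
Take $D,\mathcal T,\mathcal A$ from Proposition \ref{dioph}, and put $W=\lceil32/\delta\rceil$ and $w=W|\mathcal A|+1$. We use three groups of parties.
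\begin{enumerate}
\item For each $\alpha\in\mathcal A$, there are $W$ parties of rate $\alpha$. One extra party, with rate in $(0,1]$, makes the total rate of these $w$ parties an integer.
\item For each $\alpha\in\mathcal T$, there are $w$ pairs of parties with rates $\alpha$ and $1-\alpha$.
\item Parties of rate $1$ raise the capacity to the next power of $2$.
\end{enumerate}

Suppose the formula is satisfiable and that, after round $\tau$, all deviations have absolute value less than $1-\delta$. Every party other than the extra one has a quota within $\delta$ of an integer, and so holds that integer number of seats. The deviations of each pair cancel. One set of $W$ parties in the first group has total deviation at most $-W\delta/16\le-2$. All remaining deviations vanish, except that of the extra party, which is less than $1$. This is impossible, because deviations sum to zero.

Suppose the formula is unsatisfiable. We check \eqref{hall-eq} for $B=2/3$. If $s=t$, all demands vanish. If $D$ divides both $s$ and $t$, each demand equals $(t-s)\rho_i$. Otherwise, some $\alpha\in\mathcal T$ has $\|s\alpha\|\ge1/3$ or $\|t\alpha\|\ge1/3$. By Lemma \ref{pair}, the demand of the second group is then at least $w$ below $t-s$ times its total rate. Each of the $w$ parties in the first group has demand at most $(t-s)\rho_i+1$, and each party in the third group has demand $t-s$. Adding these bounds gives \eqref{hall-eq}.
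\end{proof}

\subsection{One Seat per Round}

Dividing all rates by the capacity does not preserve $B^*$, since the first seat would go to a party with a tiny quota. Instead, we stretch each round into a long block and add helper parties, which fill the block and can make room wherever the original parties need it.

\begin{example}
Suppose that a round awards two seats, $X$ and $Y$. Stretch it into six rounds of one seat each. Add a helper $A$ of rate $1/3$ and helpers $U,V$ of rate $1/6$, as in Example \ref{ex1}. In each of the orders
\[
(X,Y,A\mid U,V,A),\qquad (X,A,U\mid V,Y,A),\qquad (A,U,V\mid X,Y,A),
\]
the helpers have deviations of at most $2/3$. So $X$ and $Y$ can each be placed in either half of the block.
\end{example}

More helpers allow the seats to be placed with any desired precision.

\begin{lemma}\label{halving}
Let $\rho$ have capacity $2C$ and entries at most $1$. Let $K\ge1$ and $Q=3\cdot2^K$. Let $\rho'$ consist of the entries of $\rho/Q$, together with $C$ copies of $1/3$ and $2C$ copies of $1/(3\cdot2^k)$ for each $k=1,\dots,K$. Then $\rho'$ has capacity $C$, and
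\[
\min\{1,B^*(\rho)\}\ \le\ B^*(\rho')\ \le\ \max\{2/3,B^*(\rho)\}+2^{-K}.
\]
\end{lemma}

\begin{proof}
The rates sum to $2C/Q+C/3+(2C/3)(1-2^{-K})=C$. For the lower bound, take a schedule for $\rho'$ with maximum deviation less than $1$. After $Q\tau$ rounds, each helper has an integer quota and holds exactly that many seats. The original parties therefore hold $2C\tau$ seats, and their holdings at these times form a schedule for $\rho$ with no larger deviation.

For the upper bound, let $B=\max\{2/3,B^*(\rho)\}$ and take an optimal schedule for $\rho$. Regard round $t$ as the time interval $[t-1,t]$. Replace each round $\tau$ by a block of $Q$ new rounds, divided into $2^K$ consecutive triples. The \emph{ideal time} of the $j$th seat of a party is the time at which its quota equals $j-1/2$.

We first place the original parties. Suppose the $j$th seat of party $i$ was awarded in round $\tau$, and let $\theta$ be the point of $[\tau-1,\tau]$ nearest to $(j-1/2)/\rho_i$. By \eqref{window} and $B\ge1/2$,
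\[
j-\theta\rho_i\le B\quad\text{and}\quad\theta\rho_i-(j-1)\le B .
\]
Assign the seat to a triple of block $\tau$ whose time interval contains $Q\theta$. Every round $t$ of that triple satisfies $t\ge Q\theta-2$ and $t-1\le Q\theta+2$. So every such round satisfies \eqref{window} for the rate $\rho_i/Q$ and the bound $B+2/Q\le B+2^{-K}$.

We next place the helpers in a given block. Let $N(m)$ be the number of original seats assigned to its first $m$ triples, so that $N(0)=0$ and $N(2^K)=2C$. The ideal times of a helper of rate $1/(3\cdot2^k)$ are the odd multiples of $3\cdot2^{k-1}$. Hence, for $1\le m<2^K$, the boundary between triples $m$ and $m+1$ is the ideal time of exactly $2C$ seats of helpers with $k\ge1$, and this accounts for all their seats in the block. Put $2C-N(m)$ of these seats in triple $m$ and call them \emph{early}. Put the other $N(m)$ in triple $m+1$ and call them \emph{late}. Finally, give each helper of rate $1/3$ one seat in every triple.

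Triple $m$ now contains
\[
N(m-1)+\bigl(N(m)-N(m-1)\bigr)+\bigl(2C-N(m)\bigr)+C=3C
\]
seats. Award them $C$ to a round, with the late seats first and the early seats last. There are at most $2C$ of each kind, so the late seats fall in the first two rounds and the early seats in the last two. Each such seat is thus awarded in a round whose time interval is within distance $1$ of its ideal time. As its rate is at most $1/6$, it satisfies \eqref{window} with bound $1/2+1/6=2/3$. A helper of rate $1/3$ satisfies \eqref{window} with bound $2/3$ in every round of its triple.
\end{proof}

\begin{theorem}\label{max}
Fix $\varepsilon>0$. From a Boolean formula one can compute in polynomial time an integer vote vector $\mathbf p$ such that $B^*(\mathbf p)\ge1-\varepsilon$ if the formula is satisfiable and $B^*(\mathbf p)\le2/3+\varepsilon$ otherwise. Consequently, for votes in binary and an unrestricted number of parties:
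\begin{enumerate}
\item for each fixed rational $B\in(2/3,1)$, deciding whether $B^*(\mathbf p)\le B$ is coNP-complete;
\item unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm approximates $B^*(\mathbf p)$ within a constant factor less than $3/2$.
\end{enumerate}
\end{theorem}

\begin{proof}
Apply Proposition \ref{many} with $\delta\le\varepsilon$, and let the capacity be $2^g$. It is at most the number of parties. Choose the least $K\ge1$ with $g2^{-K}\le\delta$, and apply Lemma \ref{halving} $g$ times. The resulting rate vector has capacity $1$. Its optimum is at least $1-\delta$ in the satisfiable case and at most $2/3+\delta$ otherwise. We have added $O(2^gK)$ parties, and multiplying the rates by $DQ^g$ gives integer votes with polynomially many digits. The two consequences follow by taking $\varepsilon$ small, with membership in coNP given by Lemma \ref{hall}.
\end{proof}

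\section{Minimizing the Total Deviation}\label{sec-total}

At a single house size, the sum of squared deviations is minimized by Hamilton's method of greatest remainders. These minimizers need not form a sequence, because Hamilton's method is not house monotone \cite{BY,BCC}. We use parties of nearly equal size, for which the failures of monotonicity are rare and cheap to repair.

Let $n\ge4$, and let $b_3,\dots,b_n$ be distinct nonzero integers with sum $0$ and largest absolute value $b$. Let $b_2=0$ and $b_1=G$, where $G=n3^e$ for an integer $e$ with $3^e>2b$. For an integer $q\ge10nG^2$, consider the votes
\[
p_i=q+b_i .
\]
Put $\bar q=q+G/n$ and $a_i=b_i-G/n$. Then $P=n\bar q$, the $a_i$ are integers with sum $0$ and $|a_i|\le G$, and the quota of party $i$ is $h/n+(h/P)a_i$. For an integer $h$ and a real $\theta$, define
\[
H_h(\theta)=\min\Bigl\{\sum_i(x_i-h/n-\theta a_i)^2:\ x\in\mathbb Z^n,\ \sum_ix_i=h\Bigr\}.
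\]
This function does not depend on $q$. It has period $n$ in $h$ and period $1$ in $\theta$.

Give the seat $(i,j)$, for $j\in\mathbb Z$, the \emph{key} $j-\theta b_i$. Comparing the costs of raising $x_i$ from $j-1$ to $j$ shows that the minimizers are obtained by taking seats in increasing order of their keys. Call $\sigma$ a \emph{crossing} if two keys are equal at $\theta=\sigma$, that is, if $\sigma(b_i-b_l)\in\mathbb Z$ for some $i\ne l$. Call it a \emph{triple crossing} if three keys are equal. All implied constants in this section are absolute.

\begin{lemma}\label{repair}
Each of the two quantities
\[
T_2(\mathbf p)\qquad\text{and}\qquad T_1(\mathbf p)-\sum_i\frac{P^2-\gcd(p_i,P)^2}{6P}
\]
equals $\sum_{h=1}^PH_h(h/P)+O(n^4bG/\bar q)$.
\end{lemma}

\begin{proof}
The sum is a lower bound for $T_2(\mathbf p)$, and we construct a sequence that nearly attains it. Between consecutive crossings the order of the keys is fixed, so the minimizer is unique and nondecreasing in $h$. Let $x^{\sigma-}(h)$ and $x^{\sigma+}(h)$ be the minimizers just before and just after a crossing $\sigma$. Both are minimizers at $\sigma$, and they differ by at most $1$ in each coordinate. Distinct crossings are at least $1/(4G^2)>2n/P$ apart.

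Start with $x(h)=x^{\sigma+}(h)$, where $\sigma$ is the last crossing with $\sigma\le h/P$. At a crossing that is not triple, each seat moves at most one place in the order. Thus $x^{\sigma-}(h-1)\le x^{\sigma+}(h)$, and monotonicity is preserved. At a triple crossing, we continue to use $x^{\sigma-}(h)$ until the first $h\ge P\sigma$ for which $x^{\sigma-}(h)=x^{\sigma+}(h)$. At most $n$ seats share a key, so this changes fewer than $n$ house sizes, each with $|h/P-\sigma|\le n/P$. The result is a sequence with $x(0)=0$ and $x(P)=\mathbf p$.

Each change raises the cost by
\[
2\,|h/P-\sigma|\,\Bigl|\sum_i\bigl(x_i^{\sigma-}(h)-x_i^{\sigma+}(h)\bigr)a_i\Bigr|\le\frac{2nG}{\bar q}.
\]
A triple crossing involves two parties other than party $1$, so there are at most $n^2b$ of them in $[0,1)$. This proves the claim for $T_2$.

The deviations of a minimizer sum to zero and differ from one another by at most $1$, so their absolute values are at most $1-1/n$. At a changed house size they move by at most $nG/P<1/n$. Hence our sequence stays within quota. A minimizer of the sum of absolute deviations at one house size is also within quota, since otherwise moving one seat between parties with deviations of opposite signs would improve it. Now, if $x$ is an integer and $|x-y|<1$, then
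\[
|x-y|=(x-y)^2+\{y\}(1-\{y\}),
\]
so within quota the two objectives differ by a constant, as is known from \cite{CM}. The claim for $T_1$ follows because $\sum_{h=1}^P\{hr_i\}(1-\{hr_i\})=(P^2-\gcd(p_i,P)^2)/(6P)$.
\end{proof}

We next evaluate the sum in Lemma \ref{repair}. Its dependence on $q$ involves the step function
\[
Y(\theta)=\sum_{i=3}^n\bigl(\{\theta b_i\}-\tfrac12\bigr)
\qquad\text{through the integral}\qquad
I=\int_0^1\bigl(|Y(\theta)|-n/6\bigr)_+\,d\theta .
\]

\begin{proposition}\label{expansion}
There are a number $\mu$, independent of $q$, and a function $\Phi$ with $|\Phi(q)|\le n^2G^2$, such that
\[
\sum_{h=1}^PH_h(h/P)=\mu\bar q+\Phi(q)/\bar q .
\]
Moreover, let $q_0\ge30nG^2$ be a power of $2$ times the least common multiple of the differences $b_i-b_l$ with $i\ne l$, and let $q_1=q_0/3$. Then
\begin{equation}\label{difference}
\Phi(q_1)-\Phi(q_0)=G^2\Bigl(\frac2{27}-\frac{2I}{3n}\Bigr)+O(nbG).
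\end{equation}
\end{proposition}

\begin{proof}
Let $\beta(y)=\{y\}^2-\{y\}+1/6$ be the periodic Bernoulli function. It is even and continuous, its derivative drops by $2$ at each integer, and it satisfies the multiplication formula
\begin{equation}\label{mult}
\sum_{j=0}^{m-1}\beta(y+j/m)=\beta(my)/m .
\end{equation}
The function $H_h(\theta)-\theta^2\sum_ia_i^2$ is concave and piecewise linear, with corners only at crossings. Let $2J_h(\sigma)\ge0$ be the drop in its derivative at $\sigma$. Then
\[
H_h(\theta)=\mu_h+\sum_{\sigma\in[0,1)}J_h(\sigma)\beta(\theta-\sigma)
\]
for a constant $\mu_h$, because subtracting the sum from $H_h$ leaves a periodic quadratic polynomial. Comparing second derivatives gives $\sum_\sigma J_h(\sigma)=\sum_ia_i^2\le nG^2$. Now sum over each residue class of $h$ modulo $n$, using \eqref{mult} with $m=\bar q$. This proves the first claim, with $\mu=\sum_{k=0}^{n-1}\mu_k$ and
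\[
\Phi(q)=\sum_{k=0}^{n-1}\ \sum_{\sigma\in[0,1)}J_k(\sigma)\,\beta(k/n-\bar q\sigma).
\]

The difference $b_1-b_2=G$ is divisible by a higher power of $3$ than the difference of any other pair. So $q_1$ is a multiple of all the other differences, while $q_1/G=u/3$ for an integer $u$ not divisible by $3$. Hence the terms of $\Phi(q_0)$ and $\Phi(q_1)$ agree, except at the crossings $\sigma=m/G$ with $3\nmid m$. Only parties $1$ and $2$ cross there.

At such a crossing, the seats $(1,m)$ and $(2,0)$ both have key $0$, and all other ties are translates of this one. There is a corner exactly when the minimizer takes one of two tied seats. This happens for the single residue
\[
k\equiv m-1+\sum_{i\ge3}\lfloor\sigma b_i\rfloor=m-\frac n2-Y(\sigma)\pmod n ,
\]
and then $J_k(\sigma)=|a_1-a_2|=G$. Put $A(\theta)=1/2+Y(\theta)/n$. Since $\bar q=q+G/n$, we have $k/n-\bar q\sigma\equiv-A(\sigma)-qm/G\pmod 1$. Therefore
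\[
\Phi(q_1)-\Phi(q_0)=G\sum_{m=0}^{G-1}\Bigl[\beta\bigl(A(m/G)+um/3\bigr)-\beta\bigl(A(m/G)\bigr)\Bigr],
\]
where the terms with $3\mid m$ vanish. The step function $A$ has at most $nb$ discontinuities in $[0,1)$. Grouping the terms in threes and using \eqref{mult}, the right side becomes
\[
G^2\int_0^1\Bigl[\tfrac19\beta(3A(\theta))-\beta(A(\theta))\Bigr]d\theta+O(nbG).
\]
Finally, $|Y|<n/2$, so
\[
\beta(A)=\frac{Y^2}{n^2}-\frac1{12}\quad\text{and}\quad
\beta(3A)=\frac{9Y^2}{n^2}-\frac1{12}-\frac6n\bigl(|Y|-n/6\bigr)_+ .
\]
Substituting these expressions gives \eqref{difference}.
\end{proof}

It remains to make $I$ count something. Let $e(\Pi)$ denote the number of linear extensions of a finite partial order $\Pi$. Brightwell and Winkler \cite{BW} proved that computing $e(\Pi)$ is \#P-complete. The proof of the next lemma is in the Appendix.

\begin{lemma}\label{poset}
From a partial order $\Pi$ with at least four elements, one can compute in polynomial time an integer $n\ge4$ and a rational $\lambda>0$ with the following property. Given a rational $\eta>0$, one can compute in polynomial time distinct nonzero integers $b_3,\dots,b_n$, with sum $0$, for which $|I-\lambda e(\Pi)|\le\eta$.
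\end{lemma}

\begin{theorem}\label{total}
For votes in binary and an unrestricted number of parties, computing $T_1(\mathbf p)$ and computing $T_2(\mathbf p)$ are each \#P-hard under polynomial-time Turing reductions.
\end{theorem}

\begin{proof}
Apply Lemma \ref{poset} with $\eta=\lambda/4$. By Lemma \ref{repair} and Proposition \ref{expansion}, one evaluation of either $T_1$ or $T_2$ yields a number
\[
V(q)=\mu\bar q+\bigl(\Phi(q)+O(n^4bG)\bigr)/\bar q .
\]
Take the least admissible $q_0$, and evaluate $V$ at $q_0$, $q_1$, and $q_2=Gq_0$. The third value determines $\mu$ to within $O(n^4/q_0^2)$. The first two then determine $\Phi(q_0)$ and $\Phi(q_1)$ to within $O(n^4bG)$. By \eqref{difference}, we obtain $I$ to within $O(n^5b/G)$. Choose the exponent in $G=n3^e$ to make this error less than $\lambda/4$. Dividing by $\lambda$ and rounding gives $e(\Pi)$. All numbers used have polynomially many digits.
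\end{proof}

Since $P^2T_d(\mathbf p)$ is an integer of polynomial length, it can be found by binary search. By Toda's theorem \cite{To}, the decision version of the total deviation problem is therefore in neither NP nor coNP, unless the polynomial hierarchy collapses.

\section{Stationary Divisor Methods and Quota}\label{sec-div}

A stationary method with cutpoint $c\in(0,1)$ awards the seats $(i,j)$ in increasing order of $(j-1+c)/p_i$. So for each house size $h$ there is a $\theta\ge0$ such that the numbers $z_i=x_i(h)-\theta p_i$ all lie in $[-c,1-c]$. Conversely, if $\theta>0$ and integers $x_i$ satisfy $x_i-\theta p_i\in(-c,1-c)$, then they are the apportionment for $h=\sum_ix_i$. In either case,
\begin{equation}\label{dev}
x_i(h)-hr_i=z_i-r_iS,\qquad\text{where }S=\sum_lz_l .
\end{equation}

\begin{theorem}\label{divisor}
Fix a rational $c\in(0,1)$. For votes in binary and an unrestricted number of parties, deciding whether the stationary divisor method with cutpoint $c$ stays within quota at every house size is coNP-complete.
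\end{theorem}

\begin{proof}
The sequence repeats after $P$ seats, with $x_i(P)=p_i$ \cite{JOW,K}. If there is a violation, there is therefore one with $h\le P$. Its apportionment is a certificate, checked by comparing the last seat awarded to each party with the next seat of every other party. So the problem is in coNP.

For hardness, put $\kappa=\min\{c,1-c\}$, $k_0=\lceil4/\kappa\rceil$, $K=k_0!$, and $J=2Kk_0$. We claim that
\begin{equation}\label{half}
\|Ky\|\ge1/4\quad\text{implies}\quad\|jy\|\ge1/2-\kappa/4\ \text{ for some }1\le j\le J .
\end{equation}
By Dirichlet's theorem, $\|ky\|\le\kappa/4$ for some $1\le k\le k_0$. Since $k$ divides $K$, we also have $\|ky\|\ge1/(4K)$. Then $j=k\lfloor1/(2\|ky\|)\rfloor$ satisfies \eqref{half}.

Apply Proposition \ref{dioph} with $\delta=\kappa/(8J)$. Put $W=\lceil32/\delta\rceil$ and $w=W|\mathcal A|+1$, and take the least $E\ge2$ with $2^E\ge w/\kappa$. Let
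\[
\mathcal B_0=\{D\alpha:\alpha\in\mathcal T\}\cup\{2^eD:0\le e\le E\},\qquad
\mathcal B=\{jb:b\in\mathcal B_0,\ 0\le j\le J\}.
\]
For a large integer $q$, we use the following parties.
\begin{enumerate}
\item One \emph{large} party, numbered $0$, has $2q$ votes.
\item For each $b\in\mathcal B$, there are $8w$ pairs of \emph{middle} parties, with $q+b$ and $q-b$ votes. Let $N$ be the total number of pairs.
\item For each $\alpha\in\mathcal A$, there are $W$ \emph{small} parties with $KD\alpha$ votes.
\end{enumerate}
As $q\to\infty$, the three kinds of shares tend to $1/(N+1)$, $1/(2N+2)$, and $0$. Below, $o(1)$ denotes an error bounded, uniformly in $h$, by $1/q$ times a number with polynomially many digits. All the margins we need are inverse polynomial, so a $q$ with polynomially many digits suffices.

For a pair $\{i,l\}$, let $m=z_i+z_l-z_0$. This is an integer with $|m|<2$. Let $M$ be the sum of $m$ over all pairs, and let $S_0$ be the sum of $z_i$ over the small parties. Then $S=(N+1)z_0+M+S_0$ and $|S_0|\le w$. By \eqref{dev}, the deviations of the large party and of a middle party $i$ are, up to $o(1)$,
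\begin{equation}\label{two}
-\frac{M+S_0}{N+1}\qquad\text{and}\qquad
\frac{\sum_{l\text{ middle}}(z_i-z_l)+(2z_i-z_0)-S_0}{2N+2}.
\end{equation}
A small party has absolute deviation at most $1-\kappa+o(1)$, and so stays within quota.

Suppose the formula is satisfiable. Choose $\theta\in[\tau/D,\tau/D+1/q]$ with $\{\theta q\}=3c/4$. Every $b\in\mathcal B$ has $\|\theta b\|\le\kappa/8+o(1)<c/4$. So the middle parties are rounded down, and each pair has $z_i+z_l=-3c/2$. As $z_0=1-3c/2$, we get $M=-N$. The small parties are also rounded down, and $S_0\le-W\delta/16\le-2$. The large party thus has deviation at least $(N+2)/(N+1)-o(1)>1$.

Suppose the formula is unsatisfiable, and consider any house size with its number $\theta$. There are two cases.

\emph{Case 1: $\|K\theta b\|<1/4$ for all $b\in\mathcal B_0$.} By \eqref{doubling}, $KD\theta=\tau+\xi$ with $\tau$ an integer and $|\xi|<2^{-E-2}\le1/16$. Then $\|\tau\alpha\|<1/4+1/16<1/3$ for all $\alpha\in\mathcal T$, so $D$ divides $\tau$. Every small party therefore has $\|\theta p_i\|\le|\xi|<\kappa$, which forces $|z_i|\le|\xi|$. Hence $|S_0|\le1/2$. Since $|M|\le N$, $|z_i-z_l|\le1$, and $|2z_i-z_0|\le2$, the numerators in \eqref{two} have absolute values at most $N+1/2$ and $(2N-1)+2+1/2$.

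\emph{Case 2: $\|K\theta b\|\ge1/4$ for some $b\in\mathcal B_0$.} By \eqref{half}, some $b'\in\mathcal B$ has $\|\theta b'\|\ge1/2-\kappa/4$. We claim that a pair with votes $q,q$ and a pair with votes $q\pm b'$ cannot have the same nonzero $m$. If they did, their values of $z$ would be $v\pm y$ and $v\pm y'$, where $v=(z_0+m)/2$ and $y,y'\ge0$. For $m=1$ we have $v\ge(1-c)/2$, and for $m=-1$ we have $v\le-c/2$. All four values lie in $[-c,1-c]$, so in either case $y,y'\le(1-\kappa)/2$. The first pair has equal votes, so $2y$ is an integer, and thus $y=0$. But then $y'\equiv\pm\theta b'\pmod1$, so $y'\ge1/2-\kappa/4$, a contradiction. It follows that $|M|\le N-8w$, and the first numerator in \eqref{two} has absolute value at most $N$.

Now fix a middle party $i$. Since $\|\theta b'\|\ge1/4$, either all parties $l$ with $q$ votes or all those with $q+b'$ votes satisfy $\|\theta(p_i-p_l)\|\ge1/8$. These are at least $8w$ parties, and each has $|z_i-z_l|\le7/8$. The second numerator therefore has absolute value at most $(2N-1-w)+2+w=2N+1$.

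In both cases every party is within quota.
\end{proof}

The reduction does not use the tie-breaking rule, so the hardness holds however ties are resolved.

\section{Conclusion}\label{conclusion}

Periodicity reduces questions about an infinite apportionment sequence to finite ones, but it does not make them easy. Unless $\mathrm P=\mathrm{NP}$, there is no polynomial-time way to read the least maximum deviation or the least total deviation from the votes. The reductions use many parties and very large vote totals. Large totals are unavoidable, since the algorithms of \cite{KS,SY} run in time polynomial in $P$.

Several questions remain. The vote vectors with $B^*(\mathbf p)<1/2$ are known explicitly: for $n\ge3$ they are, up to order, the multiples of $(1,2,4,\dots,2^{n-1})$ \cite{BJ,K}. The helpers in Lemma \ref{halving} are modeled on these vectors. We have not determined the complexity for a fixed bound $B$ between $1/2$ and $2/3$, inclusive. Theorem \ref{divisor} does not cover the endpoint methods of Adams and D'Hondt. Finally, our results concern optimal values. They leave open whether an efficient rule can name the recipient of any given seat in an optimal sequence without revealing how good that sequence is.

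\section*{Appendix}

\begin{proof}[Proof of Proposition \ref{dioph}]
We use the following consequence of Dinur's theorem on the shortest vector problem in the maximum norm \cite{D}. For every fixed $\gamma\ge1$, one can compute in polynomial time, from a Boolean formula, an integer matrix $A$ with linearly independent columns and a positive integer $R$ such that:
\begin{itemize}
\item if the formula is satisfiable, some nonzero integer vector $x$ has $|Ax|_\infty\le R$;
\item otherwise, every nonzero integer vector $x$ has $|Ax|_\infty>\gamma R$.
\end{itemize}
Take $\gamma=\lceil3/\delta\rceil$. Suppose $A$ has $m$ rows, $k'$ columns, and entries of absolute value at most $a$. By Cramer's rule, $|Ax|_\infty\le R$ implies $|x|_\infty\le X$, where $X=k'!\,a^{k'}R$.

Replace $A$ by the block diagonal matrix consisting of $m$ copies of $A$, which has $k=mk'$ columns, and \emph{mark} the $i$th row of the $i$th copy. The property in the unsatisfiable case persists. In the satisfiable case, multiply a solution by an integer so that an entry of $Ax$ of largest absolute value, say the $i$th, lies in $(R/2,R]$. Put this vector in the $i$th block and zeros elsewhere. We obtain a vector $x^*$ with $|x^*|_\infty\le X$ and $|Ax^*|_\infty\le R$. One marked row has value in $(R/2,R]$, and $x^*$ vanishes on the blocks of all other marked rows.

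Let $M=4k(k+1)a\gamma X$, $N_0=M\,k!$, and $N_j=N_0+j\,k!+1$ for $1\le j\le k$. A prime dividing two of $N_1,\dots,N_k$ would divide their difference and hence $k!$, which is impossible. So these numbers are pairwise coprime. Put $D=N_1\cdots N_k$. By the Chinese remainder theorem, residues $\tau$ modulo $D$ correspond to integer vectors $x$ with $-N_j/2<x_j\le N_j/2$, through $\tau\equiv x_j\pmod{N_j}$.

Consider the linear forms $F(x)=\sum_jf_jx_j$ given by the coordinates, with threshold $R_F=X$, and by the rows of $A$, with threshold $R_F=R$. Put
\[
\omega_F=\sum_jf_j/N_j\quad\text{and}\quad\tilde F(x)=\sum_jf_jx_j/N_j,
\]
so that $\tau\omega_F\equiv\tilde F(x)\pmod1$. We have $N_j\le2N_0$ and $|N_0/N_j-1|\le(k+1)/M$. Hence
\begin{equation}\label{approx}
|N_0\tilde F(x)-F(x)|\le1/4\quad\text{and}\quad|\tilde F(x)|<1/2\qquad\text{whenever }|x|_\infty\le\gamma X .
\end{equation}
Let $E_F\ge0$ be the integer with $\delta N_0/(4R_F)<2^{E_F}\le\delta N_0/(2R_F)$. The list $\mathcal T$ consists of the numbers $\{2^e\omega_F\}$ for all $F$ and $0\le e\le E_F$. The sublist $\mathcal A$ consists of the numbers $\{2^{E_F}\omega_F\}$ for the marked rows. Zeros are discarded.

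In the satisfiable case, let $\tau>0$ correspond to $x^*$. By \eqref{approx}, $2^e|\tilde F(x^*)|\le2^{E_F}(R_F+1/4)/N_0\le\delta$ for all $e\le E_F$. For the marked row with value above $R/2$, we also have $2^{E_F}\tilde F(x^*)\ge2^{E_F}R/(4N_0)\ge\delta/16$. For the other marked rows, $\tilde F(x^*)=0$. This proves part 1.

In the unsatisfiable case, suppose $\|\tau\alpha\|<1/3$ for all $\alpha\in\mathcal T$. By \eqref{doubling}, $\|\tilde F(x)\|<4R_F/(3\delta N_0)$ for every $F$. For the coordinate forms this gives $|x_j|<8X/(3\delta)\le\gamma X$. So \eqref{approx} applies, and every row satisfies $|F(x)|<4R/(3\delta)+1/4\le\gamma R$. Hence $x=0$, and $D$ divides $\tau$. This proves part 2.
\end{proof}

\begin{proof}[Proof of Lemma \ref{poset}]
Let $\Pi$ have elements $1,\dots,k$ and strict order $\prec$. We build a directed graph as a union of cycles through a base vertex $0$. Apart from $0,1,\dots,k$, every vertex belongs to only one cycle.
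\begin{itemize}
\item For each relation $u\prec v$, take a cycle $0\to f\to u\to v\to f'\to0$ with new vertices $f,f'$.
\item For each element $v$, take a cycle that runs from $0$ through $s_v$ new vertices to $v$, and returns through $t_v$ new vertices. Here $s_v=k-\#\{u:v\prec u\}\ge1$ and $t_v=k-\#\{u:u\prec v\}\ge1$.
\end{itemize}
Call these the \emph{main} cycles. Let there be $g$ of them, with $m$ arcs in all. Then $m\ge4g$ and $m\ge16$, so $m-3g-4\ge0$. Add $m-3g-4$ further cycles $0\to f\to0$, and put $n=3m-6g-6$. The graph has $n-2$ arcs, all distinct.

Number the vertices other than $0$ as $1,\dots,w$, and take an integer $M\ge\max\{3,2w^2/\eta\}$. Put $d_0=0$ and $d_v=M^v$. Let $b_3,\dots,b_n$ be the numbers $d_v-d_u$ for the arcs $u\to v$. They are distinct and nonzero, and their sum is $0$.

Put $X_v=\{\theta d_v\}$. For almost all $\theta$, these values are distinct. Along a cycle, the sum of $\{\theta(d_v-d_u)\}=\{X_v-X_u\}$ is then the number of arcs on which $X$ decreases. This lies between $1$ and the length of the cycle minus $1$. It equals $1$ exactly when $X$ increases along the cycle until its return to $0$, in which case we call the cycle \emph{increasing}.

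The cycles of length two contribute nothing to $Y$. So $Y=Z-m/2$, where the integer $Z\in[g,m-g]$ counts decreasing arcs on the main cycles. Since $n/6=m/2-g-1$, the integrand of $I$ is $1$ if $Z\in\{g,m-g\}$ and $0$ otherwise. The substitution $\theta\mapsto1-\theta$ exchanges these two values of $Z$. Hence $I$ is twice the probability, for uniform $\theta$, that all main cycles are increasing.

The leading base-$M$ digits of $X_1,\dots,X_w$ are independent and uniform. They are distinct with probability at least $1-w^2/M$, and in that event the order of the $X_v$ is uniformly distributed. So, with an error of at most $2w^2/M\le\eta$ in $I$, we may treat the $X_v$ as independent and uniform on $[0,1]$.

Given $X_1,\dots,X_k$, the probability that all main cycles are increasing is then zero unless these values respect $\prec$. If they do, it equals
\[
\prod_{u\prec v}X_u(1-X_v)\ \prod_{v=1}^k\frac{X_v^{s_v}(1-X_v)^{t_v}}{s_v!\,t_v!}
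=\prod_{v=1}^k\frac{X_v^k(1-X_v)^k}{s_v!\,t_v!}.
\]
This expression is symmetric in $X_1,\dots,X_k$, so its integral is the same over each of the $k!$ orders. Exactly $e(\Pi)$ of these orders respect $\prec$. The lemma follows with
\[
\lambda=\frac2{k!}\prod_{v=1}^k\frac{(k!)^2}{(2k+1)!\,s_v!\,t_v!}.\qedhere
\]
\end{proof}

\end{document}
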